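# The sample size per null for distribution-free discovery of rare signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ hypotheses on means or medians, tested from independent samples of a fixed size $n$. The false discovery proportion must be controlled whatever the $m$ data distributions are, apart from a variance bound on the true nulls in the case of means. Power is evaluated in a two-point random effects model, unknown to the analyst, in which false nulls are rare and the likelihood ratio has a concave large deviation profile. For $n\ge3$, under conditions met by shifts of normal, Gamma and Cauchy noise, we prove an all-or-nothing law. If the presence of false nulls could be detected with $n-1$ observations per null, then one distribution-free procedure makes as many true discoveries, on the logarithmic scale, as an oracle that knows the model. For normal noise it also attains the oracle's leading constant. If their presence could not be so detected, then no distribution-free procedure makes any discovery. Boundary cases aside, this determines exactly which sample sizes $n\ge 3$ permit discoveries with a controlled positive false discovery rate. The law can fail for $n=2$ and for tails lighter than normal. For $n\ge4$, under a separation condition, we find the optimal exponent for such tails too, and a third phase appears.

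## 1. Introduction

Suppose a multiple testing procedure rejects $R$ nulls, of which $V$ are true. The false discovery rate (FDR) $E[V/(R\vee1)]$ of [3] can always be kept low by rejecting rarely. The positive false discovery rate (pFDR) $E[V/R\mid R>0]$ of [17] cannot, and its control requires a minimum number of observations per null. Chi [6] found this number asymptotically for Studentized tests and $F$ tests with small effects; see also [7, 8]. He further asked how well a procedure could perform when the data distributions are only partly known.

We answer this question for rare signals, allowing every procedure that is valid without a model for the noise. The outlook may seem poor. A distribution with mean zero can contain a rare component that imitates the signal, as Bahadur and Savage [2] observed. Thus a few large observations are weak evidence against a null if they are examined in isolation. However, if many true nulls had such components, there would also be samples in which all observations but one look like signals. The absence of such samples can be checked across the nulls.

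This check turns out to be decisive. Let $n_{\rm or}$ be the least sample size at which an oracle that knows the distributions can make reliable discoveries. Let $n_{\rm det}\le n_{\rm or}$ be the least sample size at which it can detect that false nulls exist. Under the conditions of Section 3, and boundary cases aside, distribution-free discovery with $n\ge3$ observations is possible if and only if

$$n\ \ge\ \max\{n_{\rm or},\ n_{\rm det}+1\}.$$

Whenever it is possible, it attains the oracle's exponent for the number of true discoveries.

Earlier guarantees under unknown noise mostly take one of three forms.

- Normal and bootstrap calibrations of $t$ statistics require $n$ to grow faster than a power of $\ln m$ [10, 14].
- For fixed $n$, one assumes symmetry or another invariance of the null distributions [1, 11, 18]. These papers also prove forms of oracle optimality.
- One assumes a common normal null with unknown parameters [16].

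Our error guarantee needs no symmetry, no common null distribution and no growth of $n$.

The work closest in method concerns identifiability. Vandermeulen and Scott [19] showed that a finite mixture of iid laws is determined, among all finite mixtures, by a bounded number of observations per group. Newman [15] treats general mixing laws. Those results concern an exactly known marginal law. Here it is estimated from $m$ samples, and the component of interest has vanishing weight. Only some of its moments can be estimated, and the problem is to decide whether they suffice.

### 1.1. Setup and basic approach

For $i=1,\dots,m$, let $X_i=(X_{i1},\dots,X_{in})$ consist of iid observations from a distribution $F_i$ on $\mathbb R$. The samples are independent. The nulls are $H_i:F_i\in\mathcal N$, for a given Borel class $\mathcal N$. The main cases are

$$\mathcal N_{\rm mean}=\Big\{F:\int x\,dF=0,\ \int x^2dF\le B\Big\},\qquad \mathcal N_{\rm med}=\{F:F(-\infty,0]\ge1/2\}.$$

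Let $S=R-V$ be the number of true discoveries. Fix $n$ and $\alpha\in(0,1)$, and let $m\to\infty$. A procedure may use all the samples jointly and may be randomized. We call it *distribution-free* if

$$\sup_{F_1,\dots,F_m}P(V>\alpha R)\to0. \tag{1.1}$$

Since $\mathrm{pFDR}\le\alpha+P(V>\alpha R)/P(R>0)$, such a procedure has $\mathrm{pFDR}\le\alpha+o(1)$ whenever $P(R>0)\to1$.

A *population* is a probability measure on the set of distributions. Power is evaluated when the $F_i$ are drawn independently from the population

$$\Pi=(1-\pi)\delta_{P_0}+\pi\delta_{P_1},\qquad \pi=m^{-\beta},\quad 0<\beta<1, \tag{1.2}$$

where $P_0\in\mathcal N$ and $P_1\notin\mathcal N$ may depend on $m$. The analyst knows neither these quantities nor that the population has this form.

For any population $\Pi'$, write

$$M'=\int F^n\,d\Pi'(F),\qquad M_0'=\int_{\mathcal N}F^n\,d\Pi'(F),\qquad M_1'=M'-M_0'.$$

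Unprimed symbols refer to (1.2). Our positive results bound $M_0'$ for every $\Pi'$ that fits the data. Our negative results construct a $\Pi'$ that fits the data and under which the apparent signals are true nulls.

**Notation.** "Whp" means with probability tending to 1. A list of $k$ copies of $a$ is written $a^{[k]}$. Inequalities involving $m$ are asserted for large $m$.

### 1.2. Outline of the other sections

Section 2 defines the procedure. Section 3 proves the all-or-nothing law and gives examples. Section 4 treats lighter tails, and Section 5 is a summary. The remaining proofs are in the Appendix.

## 2. A distribution-free procedure

### 2.1. Setup

A *grid interval* is a set $(u,v]\cap\mathbb R$ whose endpoints are $\pm\infty$ or $k/m$, with $k$ an integer and $|k|\le m^{\ln m}$. A *box* is a product of $n$ grid intervals. Let $\mathcal A$ be the class of unions of at most $\lceil\ln m\rceil^{2n}$ boxes, and put

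$$\epsilon^2=m^{-1}\ln(4m|\mathcal A|)=m^{-1+o(1)}.$$

Let $\hat M$ be the empirical law of $X_1,\dots,X_m$. Let $\mathcal C$ be the set of populations with $|\sqrt{M'(A)}-\sqrt{\hat M(A)}|\le\epsilon$ for all $A\in\mathcal A$. Define

$$U(A)=\Big(\epsilon+\sup_{\Pi'\in\mathcal C}\sqrt{M_0'(A)}\Big)^2 .$$

Among the $A\in\mathcal A$ with $U(A)\le\alpha\hat M(A)$, choose $\hat A$ to maximize $\hat M(A)-U(A)$. Reject $H_i$ when $X_i\in\hat A$. If $\mathcal C$ is empty or no $A$ qualifies, reject nothing. We call this the *pooled procedure*. Optimizing over all mixing laws that fit a confidence band is a known device when the likelihood is given [4, 12].

### 2.2. Main results

**Theorem 2.1.** *For all $m\ge2$, $n\ge1$ and $F_1,\dots,F_m$, the pooled procedure satisfies $P(V>\alpha R)\le1/m$.*

*Proof.* Let $N$ be a sum of independent Bernoulli variables, with mean $\lambda$. Chernoff's bound and the inequality $x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give $P(|\sqrt N-\sqrt\lambda|>t)\le2e^{-t^2}$.

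Take $t=\sqrt m\,\epsilon$. For each $A\in\mathcal A$, apply this bound to the number of samples in $A$ and to the number of true nulls with samples in $A$. With probability at least $1-1/m$, none of these deviations exceeds $t$. Then $m^{-1}\sum_i\delta_{F_i}\in\mathcal C$, and each $A$ contains the samples of at most $mU(A)$ true nulls. Hence $V\le mU(\hat A)\le\alpha R$. □

Let $\mathcal B$ be the nonrandom set of populations with $|\sqrt{M'(A)}-\sqrt{M(A)}|\le2\epsilon$ for all $A\in\mathcal A$.

**Lemma 2.1.** *Under (1.2), suppose $A=A_m\in\mathcal A$ satisfies $M_1(A)/\epsilon^2\to\infty$, $\limsup M_0(A)/M(A)<\alpha$, and*

$$\sup_{\Pi'\in\mathcal B}M_0'(A)\le M_0(A)+o(M_1(A)).$$

*Then the pooled procedure has $S\ge(1-o(1))\,mM_1(A)$ whp.*

*Proof.* Apply the same Chernoff bounds under (1.2). Whp, $\Pi\in\mathcal C\subset\mathcal B$ and $V\le mU(\hat A)$. On this event, $\hat M(A)=M(A)+o(M_1(A))$ and $U(A)\le M_0(A)+o(M_1(A))$. Thus $A$ qualifies, and

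$$S/m\ge\hat M(\hat A)-U(\hat A)\ge\hat M(A)-U(A)\ge(1-o(1))M_1(A).\qquad\square$$

## 3. Tails no lighter than normal

### 3.1. Setup

Let $L=dP_1/dP_0$, with $L=\infty$ on the singular part. Let $\ell:[0,\infty)\to(0,\infty)$ be continuous, concave and nondecreasing, and put $s=\ell(0)$. We call $\ell$ the *profile*. A sequence of grid intervals $I$ has *level* $a$ if

$$P_1(I)\ge m^{-a-o(1)},\qquad P_0(I)\le m^{-\ell(a)+o(1)}P_1(I).$$

**Condition 1.** For each $a\ge0$ there is a sequence $I_a$ of level $a$, and $P_1(I_0)\to1$.

**Condition 2.** For each $a\ge0$ and $\eta>0$, $P_1(L>m^{\ell(a)+\eta})\le m^{-a+o(1)}$.

**Condition 3.** There are grid intervals $Z$ and a constant $\zeta>0$ such that $F(Z)\ge1/2$ for all $F\in\mathcal N$, while $P_1(Z)\le m^{-\zeta+o(1)}$.

**Condition 4.** There is $p=m^{-o(1)}\le1/2$ with the following property. For every Borel set $T$ with $P_1(T)\ge1/m$, some distribution $G_0\le2P_0$ satisfies $(1-p)G_0+pP_1(\cdot\mid T)\in\mathcal N$.

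By Conditions 1 and 2, $m^{\ell(a)}$ is roughly the largest likelihood ratio that a signal produces with probability $m^{-a}$. Condition 3 separates the signal from the null class. Condition 4 says that a true null can imitate the signal occasionally. Conditions 1 and 3 are used for attainability, and Conditions 2 and 4 for impossibility. Section 3.5 verifies them in examples.

Put $\chi(a)=\ell(a)-a$ and

$$\psi(a_1,\dots,a_k)=\min\Big\{1-\sum_j a_j,\ \ \frac12+\frac12\sum_j\chi(a_j)\Big\}.$$

This function is continuous, symmetric and concave. With $\max\emptyset=-\infty$, define

$$\beta_k=\max_{a\ge0}\psi(a^{[k]}),\qquad \kappa_k=\max\{1-\beta-ka:\ a\ge0,\ k\ell(a)\ge\beta\}.$$

The number $\beta_k$ is the familiar boundary for detecting a sparse mixture [5, 9, 13], here with $k$ observations per null. The number $\kappa_k$ is the oracle's exponent for the number of discoveries. Appending a level 0 and averaging the levels shows that both are nondecreasing in $k$. Also,

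$$\sum_j a_j<1-\beta\ \text{ and }\ \sum_j\ell(a_j)\ge\beta\quad\Longrightarrow\quad\psi(a_1,\dots,a_k)>\beta. \tag{3.1}$$

The tail condition of this section is

$$\chi(a)\le2s\quad\text{for all }a\ge0. \tag{3.2}$$

Informally, the Rényi divergence of order 2 is at most twice the Kullback–Leibler divergence. Normal shifts attain equality.

### 3.2. Main results

**Theorem 3.1.** *Let $n\ge3$, assume Conditions 1–4, and suppose $\beta\ne n\sup\ell$. Under (1.2), the following hold for every $\eta>0$.*

*a) Any procedure with $P(V>\alpha R)\to0$ under (1.2), even one that knows $\Pi$, has $R\le m^{\kappa_n+\eta}$ whp. In particular, $R=0$ whp if $\kappa_n<0$.*

*b) If $\beta>\beta_{n-1}$, every distribution-free procedure has $R=0$ whp.*

*c) If $\beta<\beta_{n-1}$, $\kappa_n>0$ and (3.2) holds, the pooled procedure has $S\ge m^{\kappa_n-\eta}$ whp. If in addition $ns>\beta$, then $S/(m\pi)\to1$ in probability.*

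Let $n_{\rm or}=\min\{k:\kappa_k>0\}$ and $n_{\rm det}=\min\{k:\beta_k>\beta\}$. By (3.1), $n_{\rm det}\le n_{\rm or}$.

**Corollary 3.1.** *In the setting of Theorem 3.1, assume (3.2), $\kappa_n\ne0$ and $\beta\ne\beta_{n-1}$. A distribution-free procedure with $P(R>0)\to1$ under (1.2) exists if and only if*

$$n\ge\max\{n_{\rm or},\ n_{\rm det}+1\}.$$

*In that case the pooled procedure is one, and its pFDR is at most $\alpha+o(1)$.*

For normal noise, nothing is lost even in the leading constant. By [17], a fixed rejection region $A$ has pFDR equal to $M_0(A)/M(A)$. The best such region therefore yields $m\tau_m$ true discoveries on average, where

$$\tau_m=\sup\{M_1(A):A\text{ Borel},\ M_0(A)\le\alpha M(A)\}.$$

Let $\rho(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. For $\beta>1/2$ this is the detection boundary of [9, 13].

**Theorem 3.2.** *Let $n\ge3$, $P_0=N(0,1)$ and $P_1=N(\sqrt{2s\ln m},1)$. Let $\mathcal N$ be $\mathcal N_{\rm med}$, or $\mathcal N_{\rm mean}$ with $B>1$. Suppose $ns>(1-\sqrt{1-\beta})^2$, which is the condition $\kappa_n>0$.*

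*a) If $(n-1)s>\rho(\beta)$, the pooled procedure has $S\ge(1-\eta)m\tau_m$ whp, for every $\eta>0$.*

*b) If $(n-1)s<\rho(\beta)$, every distribution-free procedure has $R=0$ whp.*

**Remark.** For the $t$ statistic of $n$ observations with mean $\mu$ and variance 1, the largest likelihood ratio, given in [6, (2.3)], equals $E(\sqrt n\mu+\xi)_+^{n-1}/E\xi_+^{n-1}$ with $\xi\sim N(0,1)$. In Theorem 3.2 this grows only like a power of $\ln m$. Thus, for fixed $n$, every procedure based on the $t$ statistics alone has pFDR tending to 1.

The restriction $n\ge3$ cannot be dropped from Theorem 3.1.

**Proposition 3.1.** *Let $n=2$, $\mathcal N=\mathcal N_{\rm med}$, $P_0(-\infty,0]=1/2$ and $\beta>1/2$. If $\sup L\le m^{s+o(1)}$ with $s<\beta$, then every distribution-free procedure has $R=0$ whp under (1.2).*

For instance, the Cauchy model of Example 3.3 with $s=0.4$ and $\beta=0.6$ is covered by the proposition, although $\beta<\beta_1=0.7$ and $2s>\beta$.

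### 3.3. Preliminaries

For the first two lemmas, assume $n\ge3$, Conditions 1 and 3, and

$$g:=\beta_{n-1}-\beta>0.$$

Let $b$ be the smallest maximizer of $a\mapsto\psi(a^{[n-1]})$. Then

$$\chi(u)\le\chi(b)\quad\text{for }0\le u\le b, \tag{3.3}$$

since otherwise $u$ would be a smaller maximizer.

For each $u\ge0$ fix any sequence $I_u$ of level $u$. Put $\Delta_u=P_1(I_u)-P_0(I_u)$, so that $\Delta_u\sim P_1(I_u)$. Define two functions of a distribution $F$:

$$x_u=\frac{F(I_u)}{\Delta_u},\qquad y_u=\frac{F(I_u)-P_0(I_u)}{\Delta_u}.$$

Then $y_u(P_0)=0$, $y_u(P_1)=1$ and $y_u\le x_u\le m^{u+o(1)}$.

A list of $n$ levels is *visible* if $\psi>\beta$ at that list. A function $f\ge0$ of $F$ is *negligible* if, for some constant $c>0$,

$$\sup_{\Pi'\in\mathcal B}\int f\,d\Pi'\le\pi m^{-c}.$$

**Lemma 3.1.** *a) Let $\mathbf w=(w_1,\dots,w_{n-2})$. If $(\mathbf w,u,u)$ and $(\mathbf w,v,v)$ are visible, then $x_{w_1}\cdots x_{w_{n-2}}(y_u-y_v)^2$ is negligible.*

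*b) If $0\le t<\min(g,\zeta)$, then $x_t\,(y_b)_+^{n-1}\mathbf 1_{\mathcal N}$ is negligible.*

Part b) says that few true nulls imitate the signal at level $b$, where detection is easiest. Discoveries are generally made at another level $a$, and part a) carries the information from one level to the other.

Fix $a$ with $a^{[n]}$ visible. Call a level $v$ *tied* if, for some constant $C\ge1$,

$$(y_a)_+^n\,\mathbf 1\{y_v\notin[y_a/C,\,Cy_a]\}\quad\text{is negligible.}$$

**Lemma 3.2.** *a) Suppose $u$ and the entries of $\mathbf w$ are tied. If $(\mathbf w,u,u)$ and $(\mathbf w,v,v)$ are visible, then $v$ is tied.*

*b) If $v^{[n]}$ is visible, then $v$ is tied. If $n\ge4$ and $(w^{[n-2]},t,t)$ is visible, then $w$, $t$ and all levels between them are tied.*

*c) If $b$ and some $t<\min(g,\zeta)$ are tied, then $(y_a)_+^n\mathbf 1_{\mathcal N}$ is negligible.*

The other two lemmas serve the negative results.

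**Lemma 3.3.** *Suppose $M_1'\le\delta_mM'$ as measures outside a set $\Gamma\subset\mathbb R^n$, where $\delta_m\to0$. Let $N$ count the false nulls with samples in $\Gamma$. If $P(V>\alpha R)\to0$ under $\Pi'$, then $R\le2N/(1-\alpha)$ whp under $\Pi'$.*

Call a finite measure on $\mathbb R^n$ *undetectable* if it is at most $Q_1+Q_2$, where $Q_1,Q_2\ge0$ and

$$Q_1(\mathbb R^n)=o(1/m),\qquad\int(dQ_2/dP_0^n)^2\,dP_0^n=o(1/m).$$

Finite sums of such measures are undetectable. Let $K=(P_0+P_1)^n-P_1^n$. This is the sum of all products of $P_0$ and $P_1$ having at most $n-1$ factors $P_1$.

**Lemma 3.4.** *a) If $|M'-M|$ is undetectable, the total variation distance between the laws of the data under $\Pi$ and $\Pi'$ tends to 0.*

*b) Under Condition 2, $m^{-\beta'}K$ is undetectable for each $\beta'>\beta_{n-1}$.*

*c) Under Condition 2, for each real $\kappa>\kappa_n$ there are $\eta>0$ and sets $\Gamma$ such that $\pi P_1^n\le m^{-\eta}P_0^n$ outside $\Gamma$, and $m\pi P_1^n(\Gamma)\le m^{\kappa}+o(1)$.*

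### 3.4. Proof of Theorem 3.1

a) Apply Lemma 3.3 with $\Pi'=\Pi$ and the set $\Gamma$ of Lemma 3.4 c). The integer $N$ has mean at most $m^\kappa+o(1)$, where $\kappa>\kappa_n$ is arbitrary. Markov's inequality gives the claim.

b) By Condition 4 with $T=\mathbb R$, there is $G=(1-p)G_0+pP_1\in\mathcal N$. Put $w=\pi/p^n=m^{-\beta+o(1)}$ and

$$\Pi'=(1-w)\delta_{P_0}+w\delta_G.$$

When $wG^n$ is expanded, its term $wp^nP_1^n$ equals $\pi P_1^n$. Hence $|M'-M|\le2^{n+1}wK$. By Lemma 3.4, the laws of the data under $\Pi$ and $\Pi'$ are asymptotically the same. Under $\Pi'$ every null is true, so (1.1) forces $R=0$ whp. The same then holds under $\Pi$.

c) A concave nondecreasing function increases strictly until it reaches its supremum. We can therefore choose $a$ with

$$n\ell(a)>\beta,\qquad 1-\beta-na>\max(\kappa_n-\eta/2,\,0),$$

taking $a=0$ if $ns>\beta$. By (3.1), $a^{[n]}$ is visible. We claim that $b$ and $0$ are tied.

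Suppose first that $n\ge4$. By (3.2), $2\chi(0)\ge\chi(b)$, and so

$$\psi(b^{[n-2]},0,0)\ge\psi(b^{[n-1]})>\beta.$$

The claim follows from Lemma 3.2 b).

Now let $n=3$. If $b=0$, then $0^{[3]}$ is visible and the claim again follows. Let $b>0$. Concavity and (3.2) give $\chi(u)\ge\frac12(1+u/b)\chi(b)$ on $[0,b]$, and $\chi(b)>0$ by (3.3). Therefore

$$\psi(u_1,u_2,u_3)\ge\psi(b,b)>\beta\quad\text{if }u_j\in[0,b]\text{ and }b\le u_1+u_2+u_3\le2b. \tag{3.4}$$

In particular, $b/2$ is tied. For $u\in[0,b]$, the interval $J_u=[(b-u)/2,\ b-u/2]$ contains $b/2$, and by (3.4) the list $(u,v,v)$ is visible for every $v\in J_u$. By Lemma 3.2 a), if $u$ is tied then so is all of $J_u$.

Induction now shows that $[2^{-k}b,(1-2^{-k})b]$ is tied for every $k\ge1$. Since $(0,b,b)$ is visible, so is $(u,b,b)$ for small $u>0$. Comparing it with $(u,b/2,b/2)$ shows that $b$ is tied. Finally, $0\in J_b$ is tied. This proves the claim.

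By Lemma 3.2 c) with $t=0$, there is $c>0$ such that

$$\sup_{\Pi'\in\mathcal B}\int_{\mathcal N}\big(F(I_a)-P_0(I_a)\big)_+^n\,d\Pi'\le m^{-c}\,\pi P_1(I_a)^n. \tag{3.5}$$

The only facts about $a$ and $I_a$ used for (3.5) were that $a^{[n]}$ is visible and that $I_a$ has level $a$.

Take $I_a$ from Condition 1 and $A=I_a^n$. Since $n\ell(a)>\beta$, we have $P_0^n(A)=o(M_1(A))$. Then (3.5) gives $\sup_{\mathcal B}M_0'(A)=o(M_1(A))$. Also $mM_1(A)\ge m^{1-\beta-na-o(1)}$, so Lemma 2.1 gives the bound on $S$. If $a=0$, then $M_1(A)\sim\pi$. The last assertion follows, as the number of false nulls is $(1+o_P(1))m\pi$. □

**Remark.** If (1.1) is replaced by the requirement $\mathrm{FDR}\le\alpha$ for all $F_1,\dots,F_m$, the proof of b) gives $\limsup P(R>0)\le\alpha$.

### 3.5. Examples

We first consider Conditions 3 and 4. For $\mathcal N_{\rm med}$, take $Z=(-\infty,0]$. Condition 4 always holds, with $p=1/2$ and $G_0=P_0(\cdot\mid Z)$.

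For $\mathcal N_{\rm mean}$, Cantelli's inequality allows $Z=(-\infty,\lceil\sqrt B\rceil]$. Suppose $P_0$ is fixed with variance in $(0,B)$, and $\int|x|^kdP_1\le m^{o(1)}$ for every $k$. By Hölder's inequality,

$$v_m:=\sup_{T:\,P_1(T)\ge1/m}\int x^2\,dP_1(\cdot\mid T)\le m^{o(1)}.$$

Take $p=1/[(1+v_m)\ln m]$ and $G_0=(1+\theta h)P_0$, where $h$ is the sign function centered under $P_0$. Some $\theta=o(1)$ gives the mixture mean zero, and its variance then tends to that of $P_0$. Thus Condition 4 holds.

In the examples, $P_1$ is $P_0$ shifted by $\mu$, and $B$ exceeds the variance of $P_0$ whenever $\mathcal N_{\rm mean}$ is used. We take $I_0=(\mu-\ln\ln m,\ \mu+\ln\ln m]$, rounded to the grid.

**Example 3.1** (Generalized normal distributions). Let $P_0$ have density proportional to $e^{-|x|^\gamma/\gamma}$ with $\gamma\ge1$, and let $\mu=(\gamma s\ln m)^{1/\gamma}$. The profile is

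$$\ell(a)=(s^{1/\gamma}+a^{1/\gamma})^\gamma-a.$$

Indeed, a unit interval at $\mu+(\gamma a\ln m)^{1/\gamma}$ has level $a$, and Condition 2 follows from the monotonicity of $L$. Condition 3 holds with $\zeta=s$, for either null class. Condition (3.2) reads $(s^{1/\gamma}+a^{1/\gamma})^\gamma\le2(s+a)$ for all $a$. It holds exactly when $\gamma\le2$.

**Example 3.2** (Normal distribution). For $\gamma=2$, $\ell(a)=s+2\sqrt{sa}$. Direct calculation gives

$$\beta_k>\beta\iff ks>\rho(\beta),\qquad\kappa_k>0\iff ks>(1-\sqrt{1-\beta})^2.$$

For $n\ge3$, the threshold in $s$ for discovering almost all false nulls without a noise model is therefore

$$\max\Big\{\frac\beta n,\ \frac{\rho(\beta)}{n-1}\Big\}.$$

It equals the oracle's threshold $\beta/n$ exactly when $\beta\le1-(2n-1)^{-2}$. With three observations per null, this covers all $\beta\le24/25$. For larger $\beta$ there is a range of $s$ in which the oracle finds almost every false null and a distribution-free procedure finds none.

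**Example 3.3** (Gamma and Cauchy distributions). Take centered Gamma noise with scale 1 and shape at least 1, with $\mu=s\ln m$ and $\mathcal N_{\rm mean}$. Alternatively, take standard Cauchy noise, with $\mu=m^{s/2}$ and $\mathcal N_{\rm med}$. In both cases $\sup L\le m^{s+o(1)}$, and Conditions 1–4 and (3.2) hold with $\ell\equiv s$ and $I_a=I_0$. For $n\ge3$, the distribution-free threshold in $s$ is $\max\{\beta/n,\ (2\beta-1)/(n-1)\}$.

## 4. Lighter tails

### 4.1. Main result

Without (3.2), the level $0$ need not be tied. It may then be impossible to trust a sample whose observations are all unusually large even for a signal. Recall $g=\beta_{n-1}-\beta$, and for $g>0$ define

$$\beta^\circ=\max\{\psi(w^{[n-2]},t,t):\ w\ge0,\ 0\le t\le g\},$$

$$\kappa^\circ=\max\{1-\beta-(n-1)a-t:\ a\ge0,\ 0\le t\le g,\ (n-1)\ell(a)+\ell(t)\ge\beta\}.$$

Thus $\kappa^\circ$ is the exponent of an oracle that may use only samples having an observation of level at most $g$.

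**Theorem 4.1.** *Let $n\ge4$. Assume Conditions 1–4 with $\ell$ strictly increasing, $0<g\le\zeta$ and $\beta\ne\beta^\circ$. Put $\kappa=\kappa_n$ if $\beta<\beta^\circ$, and $\kappa=\kappa^\circ$ if $\beta>\beta^\circ$. Under (1.2), the following hold for every $\eta>0$.*

*a) Every distribution-free procedure has $R\le m^{\kappa+\eta}$ whp.*

*b) If $\kappa>0$, the pooled procedure has $S\ge m^{\kappa-\eta}$ whp.*

Together with Theorem 3.1 b), this gives three phases. The separation condition $g\le\zeta$ holds whenever $\beta$ is close enough to $\beta_{n-1}$. It is no restriction if $P_1(Z)=0$, as for large shifts of noise that is bounded below.

### 4.2. Example

**Example 3.1** (Continued). For every $\gamma>2$ and $n\ge4$, there are parameters for which the optimal exponent lies strictly between $0$ and $\kappa_n$. Within this family, the normal distribution is therefore the exact limit of the all-or-nothing law.

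Let $\chi$ attain its maximum $\chi_*$ at $a_*$. Both numbers are proportional to $s$, and $\chi_*\ge\chi(s)=(2^\gamma-2)s>2s$. Choose $s$ so that $(n-1)(2a_*+\chi_*)=1$. Then

$$\beta_{n-1}=1-(n-1)a_*=\tfrac12+\tfrac12(n-1)\chi_*=(n-1)\ell(a_*)>ns.$$

Let $\beta\uparrow\beta_{n-1}$, so that $g\downarrow0$. Then

$$\limsup\beta^\circ\le\tfrac12+\tfrac12[(n-2)\chi_*+2s]<\beta_{n-1},$$

so eventually $\beta>\beta^\circ$. In the limit, $\kappa^\circ=(n-1)(a_*-a)>0$, where $a\in(0,a_*)$ solves $(n-1)\ell(a)+s=\beta_{n-1}$. Strict concavity gives $n\ell((n-1)a/n)>\beta_{n-1}$, and hence $\kappa_n>\kappa^\circ$ in the limit. By continuity, $0<\kappa^\circ<\kappa_n$ for all small $g>0$.

## 5. Summary

For rare signals, pooling across nulls can replace a model for the noise. Under the conditions of Section 3, and among sample sizes $n\ge3$, doing so costs at most one observation per null. The detection boundary for $n-1$ observations decides whether that observation is needed.

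The error guarantee holds for arbitrary distributions, but the power results are proved only for the two-point model (1.2). Signals of varying size, the boundary cases, and lighter tails with $n=3$ or $g>\zeta$ remain open. The pooled procedure establishes what is attainable, and we make no claim that it is efficient to compute.

## Appendix: Mathematical Proofs

### A1. Proofs of the lemmas for attainability

*Proof of Lemma 3.1.* For $\Pi'\in\mathcal B$ and any box $A$,

$$|M'(A)-M(A)|\le4\epsilon\sqrt{M(A)}+4\epsilon^2. \tag{A1.1}$$

Let $A=J_1\times\dots\times J_n$ be a box. Let $f(F)$ be a product whose $j$th factor is either $F(J_j)$ or $F(J_j)-P_0(J_j)$, the latter only if $P_0(J_j)\le P_1(J_j)$. Expanding $f$ gives at most $2^n$ terms $\pm qF^n(\tilde A)$. Here $\tilde A$ is $A$ with some sides replaced by $\mathbb R$, and $q\le1$ is the product of the $P_0$-probabilities of those sides. Since $qM(\tilde A)\le M(A)$, (A1.1) gives

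$$\Big|\int f\,d\Pi'-\int f\,d\Pi\Big|\le2^{n+2}\big(\epsilon\sqrt{M(A)}+\epsilon^2\big). \tag{A1.2}$$

a) The function vanishes at $P_0$ and $P_1$, so its integral under $\Pi$ is zero. Expanding the square gives three products, with levels $(\mathbf w,u,u)$, $(\mathbf w,u,v)$ and $(\mathbf w,v,v)$. The middle list is also visible, since each sum in the definition of $\psi$ is the average of its values at the other two lists.

Consider a visible list $(a_1,\dots,a_n)$ and $A=\prod_jI_{a_j}$. By (A1.2), the integrals of the corresponding product under $\Pi'$ and $\Pi$ differ by at most a constant times $\pi(r_0+\sqrt{r_1}+r_1)$, where

$$r_0=\frac{\epsilon\sqrt{P_0^n(A)}}{\pi P_1^n(A)}\le m^{\beta-\frac12-\frac12\sum\chi(a_j)+o(1)},\qquad r_1=\frac{\epsilon^2}{\pi P_1^n(A)}\le m^{\beta-1+\sum a_j+o(1)}.$$

Both limiting exponents are negative, by visibility.

b) Let $f=x_b^{n-3}y_b^2\,F(Z)$. This function is nonnegative, and $f\ge\frac12(y_b)_+^{n-1}$ on $\mathcal N$. Also $\int f\,d\Pi\le2\pi P_1(Z)$.

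Define $r_0$ and $r_1$ as above, but for the $(n-1)$-fold product $I_b^{n-1}$. Since $\psi(b^{[n-1]})=\beta+g$, both are at most $m^{-g+o(1)}$. Applying (A1.2) with $A=I_b^{n-1}\times Z$ gives, for a constant $C$,

$$\frac1\pi\int f\,d\Pi'\le C\Big(P_1(Z)+r_0+\sqrt{r_1P_1(Z)}+r_1\Big)\le m^{-\min(g,\zeta)+o(1)}.$$

The claim follows from $x_t\le m^{t+o(1)}$. □

*Proof of Lemma 3.2.* a) Choose one constant $C$ for $u$ and all entries of $\mathbf w$. Suppose $y_a>0$ and that $y_u$ and all $y_{w_j}$ lie in $[y_a/C,Cy_a]$. If $y_v\notin[y_a/(2C),2Cy_a]$, then

$$x_{w_1}\cdots x_{w_{n-2}}(y_u-y_v)^2\ge\frac{y_a^n}{4C^n}.$$

By Lemma 3.1 a), $(y_a)_+^n\mathbf 1\{y_v\notin[y_a/(2C),2Cy_a]\}$ is therefore bounded by a finite sum of negligible functions.

b) Join $a^{[n]}$ to the given list by a line segment. By concavity, every list on the segment is visible. By compactness, there is $\delta>0$ such that every list of levels within $\delta$ of the segment, in the maximum norm, is visible.

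In each list on the segment, every entry occurs at least twice. Suppose all entries of such a list are tied. Apply a) to a repeated entry, with the other $n-2$ entries as $\mathbf w$. It follows that all levels within $\delta$ of any entry are tied. Since $a$ is tied, finitely many steps show that every level occurring along the segment is tied.

c) Where $y_b$ and $y_t$ are at least $y_a/C>0$, we have $y_a^n\le C^nx_t(y_b)_+^{n-1}$. The right side is negligible on $\mathcal N$ by Lemma 3.1 b). The remaining part is negligible because $b$ and $t$ are tied. □

### A2. Proofs of the lemmas for impossibility

*Proof of Lemma 3.3.* Let $S'$ count the true discoveries with samples outside $\Gamma$. Given the data and any randomization, the expectation of $S'$ is at most $\delta_mR$. By Markov's inequality, $S'\le(1-\alpha)R/2$ whp. Also $(1-\alpha)R\le S\le N+S'$ whp. □

*Proof of Lemma 3.4.* a) Let $f,f',f_0,q_1,q_2$ be densities of $M,M',P_0^n,Q_1,Q_2$ with respect to a common measure. Since $f\ge f_0/2$,

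$$(\sqrt f-\sqrt{f'})^2\le\min\{|f-f'|,\ (f-f')^2/f\}\le2q_1+8q_2^2/f_0.$$

The squared Hellinger distance is thus $o(1/m)$ for one sample, and $o(1)$ for $m$ samples.

For b) and c), fix $\eta>0$. Choose $0=u_0<\dots<u_J=2$ with $\ell(u_{k+1})\le\ell(u_k)+\eta/2$. For $k<J$, the *slice with label $u_k$* is

$$\{m^{\ell(u_k)+\eta/2}<L\le m^{\ell(u_{k+1})+\eta/2}\},$$

with the lower constraint omitted for $k=0$. By Condition 2, the complement of the slices has $P_1$-probability at most $1/m$. A slice $E$ with label $u$ satisfies

$$P_1(E)\le m^{-u+\eta},\qquad L\le m^{\ell(u)+\eta}\text{ on }E,\qquad\int_EL^2dP_0\le m^{\chi(u)+2\eta}.$$

Let $E_1,\dots,E_k$ be slices with labels $a_1,\dots,a_k$, where $0\le k\le n$. Using the first or the third bound, according to which term attains the minimum in $\psi$, we find that

$$m^{-\beta'+o(1)}\,P_1|_{E_1}\otimes\dots\otimes P_1|_{E_k}\otimes P_0^{n-k}\ \text{ is undetectable if }\ \beta'>\psi(a_1,\dots,a_k)+n\eta. \tag{A2.1}$$

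b) For $k\le n-1$, concavity gives $\psi(a_1,\dots,a_k)\le\beta_k\le\beta_{n-1}$. Take $\eta<(\beta'-\beta_{n-1})/n$ and apply (A2.1). The part in which some factor $P_1$ falls outside the slices has mass $O(m^{-1-\beta'})$.

c) Let $\Gamma$ consist of the points that have a coordinate outside the slices or satisfy $\prod_jL(x_j)\ge m^{\beta-\eta}$. Points of the first kind contribute $o(1)$ to $m\pi P_1^n(\Gamma)$. A product of slices that meets $\Gamma$ has labels with

$$\sum_j\ell(a_j)\ge\beta-(n+1)\eta, \tag{A2.2}$$

and it contributes at most $m^{1-\beta-\sum a_j+n\eta}$. When $\eta=0$, (A2.2) and concavity imply $1-\beta-\sum a_j\le\kappa_n$. By compactness of $[0,2]^n$, all the exponents are less than $\kappa$ once $\eta$ is small enough. □

### A3. Proofs of Theorem 3.2 and Proposition 3.1

*Proof of Theorem 3.2.* Part b), and part a) when $ns>\beta$, follow from Theorem 3.1 and Example 3.2, since $\tau_m\le\pi$.

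Suppose $ns\le\beta$, and define $a\ge0$ by $n\ell(a)=\beta$. Then $na<1-\beta$, so $a^{[n]}$ is visible by (3.1). Write $\mu=\sqrt{2s\ln m}$ and $H(t)=\{x\in\mathbb R^n:\bar x\ge t\}$. By the Neyman–Pearson lemma, $\tau_m=M_1(H(t_m))$, where $t_m$ solves

$$M_0(H(t))/M_1(H(t))=\alpha/(1-\alpha).$$

This ratio decreases in $t$. At $t=v\sqrt{2\ln m}$ with $v\ge0$, it equals $m^{\beta-nv^2+n(v-\sqrt s)_+^2+o(1)}$. Hence

$$t_m=(\sqrt s+\sqrt a+o(1))\sqrt{2\ln m},\qquad\tau_m=m^{-\beta-na+o(1)}.$$

Fix $\delta>0$ and let $H=H(t_m+\delta/\sqrt{2\ln m})$. The standard normal hazard rate at $z$ is $z_++O(1)$. Therefore

$$\frac{M_1(H)}{\tau_m}\to e^{-n\delta\sqrt a},\qquad\frac{M_0(H)}{M_1(H)}\to\frac{\alpha}{1-\alpha}\,e^{-n\delta\sqrt s}. \tag{A3.1}$$

Put $d=(\ln m)^{1/4}+(\mu-t_m)_+=o(\sqrt{\ln m})$. Cover $[t_m-d,t_m+d]$ by disjoint grid intervals that meet it and have lengths of order $1/\ln m$. Let $A$ be the union of those products of these intervals that lie in $H$. There are $O((\ln m)^{3n/2})$ products, so $A\in\mathcal A$.

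We have $M_1(A)\sim M_1(H)$, for two reasons. First, moving the threshold by $O(1/\ln m)$ changes $M_1(H)$ by a factor $1+o(1)$. Second, under $P_1^n$ conditioned on $\bar x\ge t$, the variables $\bar x-\max(t,\mu)$ and $x_j-\bar x$ are tight uniformly in $t$.

Every sequence of intervals $I$ from the cover has level $a$ and satisfies $\pi P_1(I)^n=m^{o(1)}P_0(I)^n$. Apply (3.5) to the worst interval for each $m$. By Minkowski's inequality,

$$\Big(\int_{\mathcal N}F(I)^n\,d\Pi'\Big)^{1/n}\le(1+o(1))P_0(I),$$

uniformly in $I$ and $\Pi'\in\mathcal B$. Hölder's inequality on each box now gives

$$M_0'(A)\le(1+o(1))P_0^n(A)=(1+o(1))M_0(A).$$

By (A3.1), Lemma 2.1 applies and yields $S\ge(e^{-n\delta\sqrt a}-o(1))m\tau_m$ whp. Finally, $\delta$ is arbitrary. □

*Proof of Proposition 3.1.* Let $Z=(-\infty,0]$ and $\delta=1/\ln m$. Put $D=P_1-P_0$ and $E=P_0(\cdot\mid Z)-P_0$, so that $|E|=P_0$. Let $\Pi'$ give weights

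$$w_1=\frac{4\pi}{1+\delta},\qquad w_2=\frac{w_1}{\delta},\qquad w_3=1-w_1-w_2$$

to

$$G_1=P_0+\tfrac12(D+E),\qquad G_2=P_0+\tfrac12(\delta D-E),\qquad G_3=P_0-\theta D,$$

where $\theta=(w_1-\pi)/w_3$. Since $\theta\sup L\to0$, all three are distributions, and $G_3\ge P_0/2$. Both $G_1$ and $G_3$ belong to $\mathcal N_{\rm med}$. Expansion gives

$$M'-M=\frac{w_1-w_2}2(E\otimes P_0+P_0\otimes E)+\frac\pi\delta\,E\otimes E+w_3\theta^2D\otimes D.$$

The first two terms are bounded in absolute value by $m^{-\beta+o(1)}P_0^2$. The last has total variation $O(m^{-2\beta})$. As $\beta>1/2$, $|M'-M|$ is undetectable.

Since $w_1\sup L\to0$,

$$M_1'\le w_2(2P_0+\delta P_1)^2\le o(1)\,(P_0^2+\pi P_1^2),$$

whereas $M'\ge(w_3P_0^2+w_1P_1^2)/4$. Lemma 3.3 with $\Gamma=\emptyset$ gives $R=0$ whp under $\Pi'$. Lemma 3.4 a) transfers this to $\Pi$. □

### A4. Proof of Theorem 4.1

**The case $\beta<\beta^\circ$.** Part a) follows from the proof of Theorem 3.1 a). For part b), choose $a$ as in the proof of Theorem 3.1 c), which is possible because $\ell$ is strictly increasing. By continuity, some list $(w^{[n-2]},t,t)$ with $t<g$ is visible. By Lemma 3.2 b), $t$ is tied. The same lemma shows that $b$ is tied, in each of the following cases.

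- If $b\le t$, then $\psi(b^{[n]})\ge\psi(b^{[n-1]})-b>\beta$.
- If $t<b\le w$, then $b$ lies between $t$ and $w$.
- If $b>\max(t,w)$, then $(b^{[n-2]},t,t)$ is visible. Indeed, its sum is at most $(n-1)b+t<1-\beta$, and $\chi(b)\ge\chi(w)$ by (3.3).

Lemma 3.2 c) gives (3.5), and the proof ends as before.

**The case $\beta>\beta^\circ$, part b).** Since $\ell$ is strictly increasing, we can choose $a\ge0$ and $0\le t<g$ with

$$(n-1)\ell(a)+\ell(t)>\beta,\qquad1-\beta-(n-1)a-t>\max(\kappa^\circ-\eta/2,\,0).$$

The list $(a^{[n-1]},t)$ is visible by (3.1). So is $(b^{[n-1]},t)$, because $\psi(b^{[n-1]},t)\ge\beta_{n-1}-t$. Hence all lists near the segment joining them are visible.

For any levels $u$ and $v$, separating the cases $y_v\ge y_u/2$ and $y_v<y_u/2$ gives

$$x_t(y_u)_+^{n-1}\le2^{n-1}x_t(y_v)_+^{n-1}+4x_tx_u^{n-3}(y_u-y_v)^2.$$

Apply this along finitely many short steps from $a$ to $b$. By Lemma 3.1, $x_t(y_a)_+^{n-1}\mathbf 1_{\mathcal N}$ is negligible. For $A=I_a^{n-1}\times I_t$ it follows that, uniformly on $\mathcal B$,

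$$M_0'(A)\le2^nP_0(I_a)^{n-1}M'(\mathbb R^{n-1}\times I_t)+o(M_1(A)).$$

Since $\epsilon^2=o(\pi P_1(I_t))$, we have $M'(\mathbb R^{n-1}\times I_t)\le2P_0(I_t)+3\pi P_1(I_t)$. Moreover $P_0^n(A)=o(M_1(A))$ and $P_0(I_a)=o(P_1(I_a))$. Thus $\sup_{\mathcal B}M_0'(A)=o(M_1(A))$, and Lemma 2.1 applies.

**The case $\beta>\beta^\circ$, part a).** Fix a real $\kappa'>\kappa^\circ$. By concavity and compactness, we can choose $t>g$ close to $g$, and a new small $\eta>0$, so that the following hold for all $(a_1,\dots,a_n)\in[0,2]^n$.

1. If two entries are at most $t$, then $\psi(a_1,\dots,a_n)+n\eta<\beta$.
2. If some entry is at most $t$ and (A2.2) holds, then $1-\beta-\sum a_j+n\eta<\kappa'$.

Use the slices and the set $\Gamma$ of Section A2, with $t$ among the points $u_k$. Let $T=\{L>m^{\ell(t)+\eta/2}\}$ and $q=P_1(T)\le m^{-t+o(1)}$. The complement of $T$ is a union of slices with labels below $t$. By property 2,

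$$m^{o(1)}\,m\pi P_1^n(\Gamma\setminus T^n)\le m^{\kappa'}+o(1). \tag{A4.1}$$

For those $m$ with $q<1/m$, we have $m\pi P_1^n(T^n)\to0$, and Lemma 3.3 with $\Pi'=\Pi$ suffices. Assume therefore that $q\ge1/m$.

Write $P_T=P_1(\cdot\mid T)$, $P_{T^c}=P_1(\cdot\mid T^c)$ and $\theta=q/\ln m$. Define

$$P_1'=(1-\theta)P_{T^c}+\theta P_T,\qquad G=(1-p)G_0+pP_T\in\mathcal N,$$

with $G$ given by Condition 4. Determine the weights $\pi'$ and $w$ by

$$\pi'\theta^{n-1}(1-\theta)=\pi q^{n-1}(1-q),\qquad\pi'\theta^n+wp^n=\pi q^n.$$

Then $\pi'\le\pi(\ln m)^{n-1}$, $\pi'\theta^n\le\pi q^n/\ln m$ and $0\le w\le\pi(q/p)^n$. Set

$$\Pi'=(1-\pi'-w)\delta_{P_0}+\pi'\delta_{P_1'}+w\delta_G.$$

Expand $M'-M$ into products of $P_0$, $G_0$, $P_T$ and $P_{T^c}$. By the choice of weights, the terms $P_T^n$ cancel, and so do the terms with exactly one factor $P_{T^c}$. Three kinds of terms remain.

- Terms with at least two factors $P_{T^c}$ are bounded by $m^{-\beta+o(1)}P_1^n$, restricted to points with at least two coordinates outside $T$. They are undetectable by property 1 and (A2.1), the part outside the slices having mass $o(1/m)$.
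- The remaining terms of $wG^n$ have at most $n-1$ factors $P_T\le P_1/q$. They are bounded by $m^{-\beta-t+o(1)}K$, which is undetectable because $\beta+t>\beta_{n-1}$.
- The coefficient of $P_0^n$ changes by at most $m^{-\beta+o(1)}$. This is undetectable because $\beta>\beta^\circ\ge\psi(0^{[n]})>1/2$.

Hence $|M'-M|$ is undetectable.

Outside $\Gamma$, we have $M_1'\le m^{-\eta+o(1)}P_0^n$ and $M'\ge P_0^n/2$. On $T^n$, we have $M_1'\le\pi'\theta^nP_T^n$ and $M'\ge\pi q^nP_T^n$. Thus Lemma 3.3 applies with the set $\Gamma\setminus T^n$. Since $M_1'\le m^{o(1)}\pi P_1^n$, (A4.1) shows that its count $N$ has mean at most $m^{\kappa'}+o(1)$.

Consequently, under $\Pi'$, every distribution-free procedure has $R\le m^{\kappa''}$ whp for each $\kappa''>\kappa'$. By Lemma 3.4 a), the same holds under $\Pi$. As $\kappa'>\kappa^\circ$ was arbitrary, the proof is complete. □
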